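\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[2][]{{\left\|#2\right\|}_{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Flexible sparse regularization on dense grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lorenz and Resmerita pointed out that the strictly convex penalty $\sum|x_k|^{q_k}$ generates the space $\ell^1$ if $q_k\to1$ fast enough. We ask whether this penalty yields Tikhonov minimizers for operators on $\ell^1$ that are not weak$^*$-to-weak continuous, where the $\ell^1$-norm can fail to do so. For every compact operator there are exponents for which the minimizer exists for all data and is a locally Lipschitz function of them. For spike deconvolution on an infinite random grid in dimension $d$, a series test characterizes the exponents for which each datum almost surely has a minimizer. The outcome is not monotone in the exponents: both $q_k=1+1/k$ and $q_k=1+1/\log k$ work only for $d\le2$, while $q_k=1+1/(\log k)^2$ works in every dimension. Existence for all data at once has its own threshold, at $1/(q_k-1)\sim\gamma k^{2/d}\log\log k$, and we determine the constant $\gamma$.
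\end{abstract}

\section{Introduction}

We study the existence of minimizers of Tikhonov functionals on $\ell^1$ when the direct method does not apply. A typical case is spike deconvolution. If a unit spike at $t$ produces the measurement $\varphi(t)$, and spikes are allowed at a dense sequence of nodes $t_k$, then the forward operator is $Ax=\sum x_k\varphi(t_k)$. Along a minimizing sequence, mass can move to nodes of ever higher index. It then disappears from the componentwise limit although it is still seen by $A$. The usual remedies are to pass to Radon measures \cite{BP} or to use finite grids \cite{DP}.

The existence theory for $\ell^1$-regularization started with operators that are bounded on $\ell^2$ \cite{DDD}. It has been extended to weak$^*$-to-weak continuous operators on $\ell^1$, that is, to those whose columns tend weakly to zero \cite{F,FG}. Outside this class, Flemming and Hofmann \cite{FH} recently showed that $\ell^1$-regularization fails for Mazur-type operators, whose columns are dense in the unit sphere; see \cite[Section 5.2]{L} for an earlier use of such operators. The flexible penalties $\sum|x_k|^{q_k}$ were proposed by Lorenz and Resmerita \cite{LR}, and nonconvex variants were studied further in \cite{GLR}. Both papers assume that $A$ is bounded on $\ell^2$.

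When the flexible penalty generates $\ell^1$, however, its Tikhonov functional is defined and coercive for every bounded operator on $\ell^1$. One may therefore ask whether it has minimizers where the $\ell^1$-norm has none. To our knowledge this has not been considered. We give a criterion for existence for all data which is valid for every bounded operator into a Hilbert space, and we show that it can be met for every compact one (Theorems \ref{thm:open} and \ref{thm:compact}). For random nodes we find a necessary and sufficient condition on the exponents when the data are fixed (Theorem \ref{thm:series}), and sharp thresholds when all data are considered simultaneously (Theorems \ref{thm:slow} and \ref{thm:lil}).

The closest phenomenon we know of occurs in moment problems. Maximizers of Burg's entropy are densities in dimensions one and two, but may have a singular part in dimension three, much as in Bose--Einstein condensation \cite{NN,BL}. Our Proposition \ref{prop:dec} is a sequence space analogue of the splitting into a regular and a singular part used by Borwein and Lewis \cite{BL}. On a grid there is an additional difficulty: the singular part depends on the nodes, and could settle at exceptional points which the nodes approximate badly. Proposition \ref{prop:key} deals with this.

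\section{The penalty on $\ell^1$ and its source elements}

Let $Y$ be a real separable Hilbert space and $A:\ell^1\to Y$ a bounded linear operator with columns $a_k=Ae_k$. For exponents $1<q_k\le2$ put
\[
r_k=\frac1{q_k-1},\qquad \rho=\sup\Big\{s\ge0:\sum_k s^{r_k}<\infty\Big\}\in[0,1].
\]

\begin{theorem}[{\cite{N}, see \cite[Theorem 3.3]{LR}}]
The space $\ell^{q_k}=\{x:\sum|x_k|^{q_k}<\infty\}$ equals $\ell^1$ if and only if $\rho>0$.
\end{theorem}

We assume $\rho>0$ throughout, so that $r_k\to\infty$. The exponents need not be monotone. For $y\in Y$ and $\alpha>0$ we consider
\[
T(x)=\tfrac12\norm{Ax-y}^2+\alpha\sum_k|x_k|^{q_k},\qquad x\in\ell^1 .
\]
By strict convexity, $T$ has at most one minimizer. The derivative of $t\mapsto|t|^{q_k}$ has the increasing inverse $\chi_k(\xi)=\sign(\xi)(|\xi|/q_k)^{r_k}$. Since $1\le q_k^{r_k}\le e$,
\begin{equation}\label{eq:chi}
e^{-1}|\xi|^{r_k}\le|\chi_k(\xi)|\le|\xi|^{r_k}.
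\end{equation}
For $w\in Y$ define the sequence $X(w)$ by $X_k(w)=\chi_k(\ip{a_k}{w})$, and let
\[
S=\{w:X(w)\in\ell^1\}=\Big\{w:\sum_k|\ip{a_k}{w}|^{r_k}<\infty\Big\}.
\]
Thus $S$ consists of the source elements, the $w$ for which $A^*w$ is the derivative of the penalty at some point of $\ell^1$. It is convex and contains every $w$ with $\norm A\norm w<\rho$. Its normal cone at $w$ is
\[
\mathcal N_S(w)=\{n\in Y:\ip{n}{v-w}\le0\text{ for all }v\in S\}.
\]
With $\psi_k(\xi)=\int_0^\xi\chi_k$, the dual functional is
\[
D(w)=\tfrac\alpha2\norm w^2-\ip yw+\sum_k\psi_k(\ip{a_k}{w}).
\]

\begin{proposition}\label{prop:dec}
There is exactly one pair $w\in S$, $n\in\mathcal N_S(w)$ with
\begin{equation}\label{eq:dec}
y=\alpha w+AX(w)+n .
\end{equation}
It has the following properties.
\begin{enumerate}[\it (i)]
\item The element $w$ minimizes $D$ and is a $1/\alpha$-Lipschitz function of $y$.
\item The numbers $\norm w$, $\norm[1]{X(w)}$ and $\ip nw$ lie in $[0,M]$, where $M$ depends only on $\norm y$, $\alpha$ and the exponents.
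\item The functional $T$ has a minimizer if and only if $n=0$. In that case the minimizer is $X(w)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The functional $D$ is proper, lower semicontinuous and strongly convex, so it has a minimizer $w$. Put $\xi_k=\ip{a_k}{w}$. For $0<s<1$, convexity of $\psi_k$ and $D(sw)\ge D(w)$ give
\[
(1-s)\sum\xi_k\chi_k(s\xi_k)\le\sum\big(\psi_k(\xi_k)-\psi_k(s\xi_k)\big)\le(1-s)\ip yw-\tfrac\alpha2(1-s^2)\norm w^2 .
\]
We divide by $1-s$ and let $s\to1$. By monotone convergence,
\[
0\le\sum|\xi_k|\,|X_k(w)|\le\ip yw-\alpha\norm w^2 .
\]
Hence $\norm w\le\norm y/\alpha$. Treating the indices with $|\xi_k|\le\rho/2$ separately, we get
\[
\norm[1]{X(w)}\le\sum(\rho/2)^{r_k}+\tfrac2\rho\norm y\norm w ,
\]
and so $w\in S$. For $v\in S$, the derivative of the $k$-th term of $D$ along the segment $[w,v]$ is bounded by $(|X_k(w)|+|X_k(v)|)\norm A\norm{v-w}$. We may therefore differentiate termwise, and obtain
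\begin{equation}\label{eq:vi}
\ip{\alpha w+AX(w)-y}{v-w}\ge0 .
\end{equation}
This is \eqref{eq:dec}. Moreover $0\le\ip nw\le\ip yw$, which completes (ii).

If $(w',n')$ is any such pair for data $y'$, then monotonicity of the $\chi_k$ and of the normal cone gives $\ip{y-y'}{w-w'}\ge\alpha\norm{w-w'}^2$. This proves uniqueness and (i).

Finally, $x\in\ell^1$ minimizes $T$ if and only if $x=X((y-Ax)/\alpha)$. Necessity follows by taking partial derivatives, and sufficiency by summing the subgradient inequalities for the functions $|t|^{q_k}$. Together with uniqueness of the pair, this gives (iii).
\end{proof}

\begin{theorem}\label{thm:open}
Let $\alpha>0$. The functional $T$ has a minimizer for every $y\in Y$ if and only if $S$ is open. In that case the minimizer is a locally Lipschitz function of $y$ with values in $\ell^1$.
\end{theorem}

\begin{proof}
If $S$ is open, all its normal cones are trivial. Otherwise $S$ contains one of its boundary points $w$. Since $S$ is convex with nonempty interior, there is $0\ne n\in\mathcal N_S(w)$, and for the datum defined by \eqref{eq:dec} there is no minimizer.

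Now let $S$ be open and $w\in S$. Choose $0<\eps<1$ with $(1+\eps)^2w\in S$, and put $b_k=\max\{(1+\eps)|\ip{a_k}{w}|,\rho/4\}$. Then $\sum((1+\eps)b_k)^{r_k}<\infty$, and hence $\sum r_kb_k^{r_k-1}<\infty$. If $\norm A\norm{v-w}\le\eps\rho/8$, then $|\ip{a_k}{v}|\le b_k$ for all $k$, so that
\begin{equation}\label{eq:dom}
|X_k(v)|\le b_k^{r_k},\qquad |\chi_k'(\ip{a_k}{v})|\le r_kb_k^{r_k-1}.
\end{equation}
Thus $X$ is Lipschitz near $w$, and Proposition \ref{prop:dec} (i) finishes the proof.
\end{proof}

If $a_k\to0$ weakly, then $S=Y$. So Theorem \ref{thm:open} contains the existence statement of \cite[Proposition 3.5]{LR}. The next result shows that it reaches much further.

\begin{theorem}\label{thm:compact}
\begin{enumerate}[\it (i)]
\item If $A$ is compact and $0<\eps\le1$, there are exponents $1<q_k\le1+\eps$ with $\ell^{q_k}=\ell^1$ for which $S$ is open.
\item If $A$ is surjective and $\dim Y=\infty$, then $S$ is not open for any exponents with $\ell^{q_k}=\ell^1$.
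\end{enumerate}
\end{theorem}

\begin{proof}
(i) The set $\Gamma$ of cluster points of the sequence $\{a_k\}$ is compact, and
\[
h(w):=\limsup_k|\ip{a_k}{w}|=\max_{a\in\Gamma}|\ip aw| .
\]
For $j\ge1$ choose a finite $j^{-2}$-net $\Gamma_j\subset\Gamma$ and put $R_j=\max\{1/\eps,j^2,j\log\#\Gamma_j\}$. For each $j$ and each $a\in\Gamma_j$ select a group of $\lceil e^{R_j/j}\rceil$ indices $k$ with $\norm{a_k-a}\le j^{-2}$, so that all groups are disjoint. Set $r_k=R_j$ on these groups and $r_k=k+1/\eps$ for the remaining indices. For $0<s<1$,
\[
\sum_k s^{r_k}\le\sum_ks^k+2\sum_j(e^{2/j}s)^{R_j}<\infty .
\]
Hence $\rho=1$ and $\{h<1\}\subset S$. If $h(w)\ge1$, then for every $j$ there is a group of level $j$ on which $|\ip{a_k}{w}|\ge1-2\norm wj^{-2}$. For large $j$ its contribution to $\sum|\ip{a_k}{w}|^{r_k}$ is at least
\[
\big(e^{1/j}(1-2\norm wj^{-2})\big)^{R_j}\ge e^{R_j/(2j)}\ge e^{j/2}.
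\]
So $S=\{h<1\}$, which is open.

(ii) Surjectivity gives $\sup_k|\ip{a_k}{w}|\ge c\norm w$ with $c>0$, and \eqref{eq:chi} gives $\psi_k(\xi)\ge(\xi^2-1)/(2e)$. Thus $D$ is coercive even for $\alpha=0$, and the derivation of \eqref{eq:vi} applies in that case too. If $S$ were open, we would get $Y=AX(S)$. By \eqref{eq:dom}, $X$ would map a neighborhood of each point of $S$ into a compact subset of $\ell^1$. As $S$ is separable, $Y$ would be a countable union of compact sets, contrary to Baire's theorem.
\end{proof}

Part (ii) applies to Mazur-type operators. The construction in (i) is akin to the use of series of high powers of functionals in smooth renorming \cite{DFH}. Its exponents are tailored to the operator. In the next two sections the exponents are given, and we decide whether they work.

\section{Random nodes -- the fixed data case}

Let $\T^d=\R^d/\mathbb Z^d$, and let $\varphi:\T^d\to Y$ be a $C^2$ map whose derivative is injective at every point. The nodes $t_1,t_2,\dots$ are independent and uniformly distributed on $\T^d$, and
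\[
Ax=\sum_kx_k\varphi(t_k).
\]
This operator is compact, and almost surely it is not weak$^*$-to-weak continuous. We write
\[
\eta_w(t)=\ip{\varphi(t)}{w},\qquad K=\{w:\norm[\infty]{\eta_w}\le\rho\},\qquad\theta_k=\rho^{r_k}r_k^{-d/2}.
\]
The volume of the unit ball of $\R^d$ is $\omega_d$. The letters $c,C$ denote positive constants that may change from line to line.

\begin{example}\label{ex:lowpass}
For the ideal low-pass filter, $Y\subset L^2(\T^d)$ consists of the real trigonometric polynomials of degree at most $f_c\ge1$ in each variable, and $\varphi(t)$ is the Dirichlet kernel centered at $t$, scaled to norm one. Then $\eta_w$ is a fixed multiple of $w$, and
\begin{equation}\label{eq:normalized}
\norm{\varphi(t)}=1,\qquad|\ip{\varphi(s)}{\varphi(t)}|<1\quad\text{for }s\ne t .
\end{equation}
The $\ell^1$-penalty already fails for a single spike $y=\lambda\varphi(s)$ with $\lambda>\alpha$. Indeed, if $x$ is a minimizer and the nodes are dense, the optimality conditions say that $w=(y-Ax)/\alpha$ is the projection of $y/\alpha$ onto $\{v:\norm[\infty]{\eta_v}\le1\}$, and that $x_k=0$ unless $|\eta_w(t_k)|=1$. The projection is $\varphi(s)$. Hence $x\ne0$ and $s$ must be a node, which has probability zero.
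\end{example}

\begin{proposition}\label{prop:K}
Almost surely, $\operatorname{int}K\subset S\subset K$.
\end{proposition}

\begin{proof}
The first inclusion follows from the definition of $\rho$. For a ball $B\subset\T^d$ and $s>\rho$, the series $\sum\min\{1,s\}^{r_k}1_B(t_k)$ has independent terms in $[0,1]$ with a divergent sum of expectations. So it diverges almost surely. Using this for countably many $B$ and $s$ gives the second inclusion.
\end{proof}

Fix $y$ and $\alpha$, and let $(w,n)$ be the random pair from Proposition \ref{prop:dec}. It is measurable. Indeed, by strong convexity the minimizers of the truncations of $D$ converge to $w$, and they depend continuously on the nodes. The same applies to the constrained minimizers used below.

By Proposition \ref{prop:K} we have $n\in\mathcal N_K(w)$ almost surely. This implies
\[
|\ip nv|\le m\norm[\infty]{\eta_v}\quad(v\in Y),\qquad\text{where } m:=\ip nw/\rho .
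\]
The theorems of Hahn--Banach and Riesz provide a signed measure $\nu$ on $\T^d$ with
\begin{equation}\label{eq:nu}
\ip nv=\int\eta_v\,d\nu\quad(v\in Y),\qquad|\nu|(\T^d)=m .
\end{equation}
They give total variation at most $m$, and $v=w$ shows equality. We think of $\nu$ as the mass that has left the grid. A minimizer exists exactly when $m=0$.

The following inequality says that mass cannot leave the grid unless every node carries a certain amount on average. The proof resamples a single node, a device familiar from the stability analysis of learning algorithms \cite{BE}.

\begin{proposition}\label{prop:key}
There is $c>0$ such that, for all large $k$,
\[
\E|X_k(w)|\ge c\,\theta_k\,\E m .
\]
\end{proposition}

\begin{proof}
Choose $L\ge1$ such that the Hessian of $\eta_v/\rho$ has norm at most $L$ whenever $\norm v\le M$. Fix $k$ with $r:=r_k\ge4L$. Replace $t:=t_k$ by an independent copy $t'$, and mark the objects of the new problem by primes. We abbreviate $x=X(w)$ and $\eta=\eta_w$, and put
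\[
u=|\eta(t)|/\rho,\qquad u'=|\eta'(t')|/\rho,\qquad z=\max\{u,u'\}\le1 .
\]
Subtract the two equations \eqref{eq:dec} and take the inner product with $w-w'$. The terms $\alpha\norm{w-w'}^2$, $\ip{n'}{w'-w}$ and $(x_l-x_l')(\eta-\eta')(t_l)$ for $l\ne k$ are nonnegative. Dropping them leaves
\begin{align*}
\ip{n}{w-w'}&\le x_k\big(\eta'(t)-\eta(t)\big)+x_k'\big(\eta(t')-\eta'(t')\big)\\
&\le\rho|x_k|(1-u)+\rho|x_k'|(1-u').
\end{align*}
Write $\nu=\sigma|\nu|$ with $\sigma=\pm1$. By \eqref{eq:nu}, \eqref{eq:chi} and $\rho\le1$,
\begin{equation}\label{eq:energy}
\int(1-\sigma\eta'/\rho)\,d|\nu|\le u^r(1-u)+(u')^r(1-u').
\end{equation}
Both functions $f=1\pm\eta'/\rho$ are nonnegative, so they satisfy
\[
f(s+h)\le f(s+h)+f(s-h)\le2f(s)+L|h|^2 .
\]
For $s$ in the ball $B=B(t',r^{-1/2})$ this gives
\[
1-u'\le1-\sigma(s)\eta'(t')/\rho\le2\big(1-\sigma(s)\eta'(s)/\rho\big)+L/r .
\]
Integrating over $B$ and using \eqref{eq:energy}, we get
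\begin{equation}\label{eq:local}
|\nu|(B)\,(1-u'-L/r)\le2u^r(1-u)+2(u')^r(1-u').
\end{equation}

We distinguish two cases. Suppose $1-z\ge2L/r$. Then $z\le r/(r+1)$, so $\tau\mapsto\tau^r(1-\tau)$ increases on $[0,z]$ and the right side of \eqref{eq:local} is at most $4z^r(1-z)$. The left side is at least $|\nu|(B)(1-z)/2$. Hence $|\nu|(B)\le8z^r$. If instead $1-z<2L/r$, then $z^r\ge e^{-4L}$, while $|\nu|(B)\le m\le M/\rho$. In both cases, with $C$ deterministic and independent of $k$,
\[
|\nu|\big(B(t',r^{-1/2})\big)\le Cz^r\le Ce\,\rho^{-r}(|x_k|+|x_k'|).
\]
The measure $\nu$ does not depend on $t'$, so the integral of the left side over $t'$ equals $\omega_dr^{-d/2}m$. Since $x_k'$ has the same distribution as $x_k$, taking expectations proves the claim.
\end{proof}

For the converse direction we need a part of $\partial K$ on which the functions $|\eta_v|$ have only quadratic peaks.

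\begin{proposition}\label{prop:laplace}
Let $a=\varphi(t_0)$ have maximal norm among the values of $\varphi$, and let $w_0=\rho a/\norm a^2$. Then $w_0\in\partial K$, $a\in\mathcal N_K(w_0)$, and $\nabla^2\eta_{w_0}(t_0)$ is negative definite. There are $\eps,C_0>0$ such that
\[
\int_{\T^d}|\eta_v(t)|^r\,dt\le C_0\rho^rr^{-d/2}
\]
for all $r\ge1$ and all $v\in U:=\{v\in K:\norm{v-w_0}\le\eps\}$.
\end{proposition}

\begin{proof}
We have $\norm a^2\mp\ip{\varphi(t)}{a}\ge\frac12\norm{\varphi(t)\mp a}^2$. So $|\eta_{w_0}|\le\rho$, with equality exactly where $\varphi=\pm a$. Since $\varphi'$ is injective, the same inequality shows that $|\eta_{w_0}|$ has a negative definite Hessian at these points. In particular there are finitely many of them. Also $\ip av=\eta_v(t_0)\le\rho=\ip{a}{w_0}$ for $v\in K$.

Take small closed balls around these points. For small $\eps$ and $v\in U$, the function $|\eta_v|$ is uniformly strongly concave on each ball, and at most some $\rho'<\rho$ outside their union. If $s$ is its maximizer on one of the balls, then $|\eta_v(t)|\le\rho(1-c|t-s|^2)\le\rho e^{-c|t-s|^2}$ on that ball. Integration gives the estimate.
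\end{proof}

\begin{theorem}\label{thm:series}
Let $\alpha>0$. The following are equivalent.
\begin{enumerate}[\it (i)]
\item For each $y\in Y$, the functional $T$ almost surely has a minimizer in $\ell^1$.
\item The exponents satisfy
\begin{equation}\label{eq:series}\tag{$*$}
\sum_k(q_k-1)^{d/2}\rho^{1/(q_k-1)}=\infty .
\end{equation}
\end{enumerate}
If \eqref{eq:series} fails, there are $p>0$ and an open ball in $Y$ such that, for each $y$ in this ball, there is no minimizer with probability at least $p$.
\end{theorem}

\begin{proof}
The series in \eqref{eq:series} is $\sum\theta_k$. If it diverges, then Proposition \ref{prop:key} and the bound $\norm[1]{X(w)}\le M$ force $\E m=0$. This gives (i).

Now let $\sum\theta_k<\infty$, and take $a,w_0,\eps,C_0,U$ from Proposition \ref{prop:laplace}. Then $\E\norm[1]{X(w_0)}<\infty$, so $w_0\in S$ almost surely. Choose $\delta>0$ with $2\delta(1+\norm a)<\alpha\eps$, and $N$ with $C_0\sum_{k>N}\theta_k\le\delta$. Put $G(v)=\sum_{k\le N}X_k(v)a_k$, and let $b$ be a point in the support of the distribution of $G(w_0)$. The event $\norm{G(w_0)-b}<\delta$ depends only on $t_1,\dots,t_N$ and has some probability $2p>0$. We consider data with
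\[
\norm{y-\alpha w_0-b-\lambda a}<\delta ,
\]
where $\lambda>0$ will be chosen large.

Let $\tilde w$ minimize $D$ over $U$, and let $\tilde w^k$ minimize over $U$ the functional $D$ with its $k$-th term removed. Both functionals are finite at $sw_0\in U$ for $s<1$ close to one. Adding the two minimality inequalities gives $\psi_k(\eta_{\tilde w}(t_k))\le\psi_k(\eta_{\tilde w^k}(t_k))$, hence $|\eta_{\tilde w}(t_k)|\le|\eta_{\tilde w^k}(t_k)|$. Since $\tilde w^k$ does not depend on $t_k$, Proposition \ref{prop:laplace} yields
\[
\E\big[\,|X_k(\tilde w)|\ \big|\ t_1,\dots,t_N\big]\le C_0\theta_k\qquad(k>N).
\]
By Markov's inequality, with probability at least $p$ we have both
\[
\norm{G(w_0)-b}<\delta\qquad\text{and}\qquad\sum_{k>N}|X_k(\tilde w)|\le2\delta .
\]
On this event $\tilde w\in S$ and
\[
\alpha\tilde w+AX(\tilde w)-y=\alpha(\tilde w-w_0)+G(\tilde w)-G(w_0)-\lambda a+\zeta,\qquad\norm\zeta\le2\delta(1+\norm a).
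\]
As in \eqref{eq:vi}, the inner product of this vector with $w_0-\tilde w$ is nonnegative. Since $G$ is monotone and $a\in\mathcal N_K(w_0)$, we obtain $\alpha\norm{\tilde w-w_0}\le\norm\zeta<\alpha\eps$. So $\tilde w$ is a local, hence global, minimizer of $D$ on $K$, which means $\tilde w=w$. If $n=0$, then \eqref{eq:dec} gives
\[
\norm y\le\alpha(\norm{w_0}+\eps)+\norm a(N+2\delta).
\]
The right side does not depend on $\lambda$, so this is false for large $\lambda$.
\end{proof}

\begin{example}\label{ex:exponents}
Changing finitely many exponents does not affect \eqref{eq:series}, so we specify them only for large $k$.
\begin{enumerate}
\item For $q_k=1+k^{-\beta}$ with $\beta>0$ we have $\rho=1$, and \eqref{eq:series} holds if and only if $\beta\le2/d$. In particular $q_k=1+1/k$ works exactly for $d\le2$.
\item For $q_k=1+1/\log k$ we have $\rho=1/e$, and the series is $\sum k^{-1}(\log k)^{-d/2}$. Again \eqref{eq:series} holds exactly for $d\le2$.
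\item For $q_k=1+(\log k)^{-\beta}$ with $\beta>1$ we have $\rho=1$, and \eqref{eq:series} holds for all $d$.
\end{enumerate}
The sequences $1+1/k$ and $1+1/\log k$ are the two that generate $\ell^1$ in \cite[Example 3.4]{LR}. In dimension three both fail, although the sequences in item 3 lie between them and succeed.
\end{example}

\section{Random nodes -- the simultaneous case}

The exceptional event in Theorem \ref{thm:series} (i) may depend on $y$. We now ask whether almost every grid works for all data at once. By Theorem \ref{thm:open} and Proposition \ref{prop:K}, this means that $S$ is open, or equivalently that
\[
\sum_k|\eta_w(t_k)|^{r_k}=\infty\qquad\text{for every }w\in\partial K .
\]
For $\rho<1$ the answer is the same as before.

\begin{theorem}\label{thm:slow}
If \eqref{eq:series} fails, then almost surely $S$ is not open. If \eqref{eq:series} holds and $\rho<1$, then almost surely $S$ is open.
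\end{theorem}

\begin{proof}
If \eqref{eq:series} fails, we have seen that $w_0\in S\cap\partial K$ almost surely.

Let \eqref{eq:series} hold with $\rho<1$. Put $J_j=\{k:j\le r_k<j+1\}$ and $N_j=\#J_j$. Then $\sum_jN_j\rho^jj^{-d/2}=\infty$, and the series still diverges when restricted to $I=\{j:N_j\ge\rho^{-j/2}\}$. Divide $\T^d$ into $\lceil\sqrt j\,\rceil^d$ equal cubes. For $j\in I$, Chebyshev's inequality shows that the probability that some cube receives less than half of its expected share of the nodes $t_k$, $k\in J_j$, is at most $Cj^d\rho^{j/2}$. By the Borel--Cantelli lemma, almost surely every cube receives at least $cN_jj^{-d/2}$ of these nodes for all large $j\in I$.

Let $w\in\partial K$. On a cube containing a maximum point of $|\eta_w|$ we have $|\eta_w|\ge\rho(1-C_w/j)$. So each large $j\in I$ contributes at least $c_wN_j\rho^jj^{-d/2}$ to $\sum|\eta_w(t_k)|^{r_k}$, and $w\notin S$.
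\end{proof}

For $\rho=1$ the two questions have different answers, because some points are approached unusually slowly by the nodes. The relevant scale is
\[
\Lambda_k=\frac{r_k}{k^{2/d}\log\log k}\qquad(k\ge3).
\]
For a symmetric positive definite matrix $Q$, let $|t-s|_Q$ be the distance on $\T^d$ induced by the norm $(h^\top Qh)^{1/2}$, and put
\[
\gamma(Q)=2\Big(\frac{\omega_d^2}{\det Q}\Big)^{1/d},\qquad F_Q(s)=\sum_k\exp\big(-\tfrac12r_k|t_k-s|_Q^2\big).
\]
We study $F_Q$ by the methods of Dvoretzky's covering problem, in particular by Billard's second moment argument \cite[Chapter 11]{K}. Counts of how often a point is covered, as used in part (i), are studied in \cite{FK,BF}.

\begin{proposition}\label{prop:cover}
\begin{enumerate}[\it (i)]
\item If $\limsup\Lambda_k<\gamma(Q)$, then almost surely $F_Q(s)=\infty$ for all $s$.
\item If $\liminf\Lambda_k>\gamma(Q)$ and $B\subset\T^d$ is a closed ball, then almost surely $F_Q(s)<\infty$ for some $s\in B$.
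\end{enumerate}
\end{proposition}

\begin{proof}
For $\mu>0$ and large $k$, a $Q$-ball of volume $\mu/k$ has radius $\delta_k(\mu)$, where $\delta_k(\mu)^2/2=(\mu/k)^{2/d}/\gamma(Q)$. Thus
\begin{equation}\label{eq:radius}
\exp\big(-\tfrac12r_k\delta_k(\mu)^2\big)=(\log k)^{-\mu^{2/d}\Lambda_k/\gamma(Q)} .
\end{equation}
Below, $k$ runs from a large fixed $k_0$ to $N$.

(i) Choose $\mu>\mu'>1$ and $0<\beta<1$ such that \eqref{eq:radius} is at least $(\log k)^{-\beta}$ for $k\ge k_0$. Let $Z_N(s)$ be the number of $k$ with $|t_k-s|_Q\le\delta_k(\mu')$. For $\tau,\eps>0$, Markov's inequality applied to $e^{-\tau Z_N(s)}$ gives
\[
\mathbb P\big(Z_N(s)\le\eps\log N\big)\le N^{\tau\eps}\prod_k\Big(1-(1-e^{-\tau})\frac{\mu'}k\Big)\le CN^{\tau\eps-(1-e^{-\tau})\mu'} .
\]
Take $\tau$ large and then $\eps$ small, so that the last exponent is less than $-1$. We have $\delta_k(\mu)-\delta_k(\mu')\ge cN^{-1/d}$, and the torus has a $cN^{-1/d}$-net of $O(N)$ points. With probability tending to one, $Z_N>\eps\log N$ on the whole net. In that case every $s\in\T^d$ satisfies $|t_k-s|_Q\le\delta_k(\mu)$ for at least $\eps\log N$ indices. Hence $\inf F_Q\ge\eps(\log N)^{1-\beta}$. Letting $N\to\infty$ proves (i).

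(ii) Choose $\mu,\eps\in(0,1)$ and $\beta>1$ such that the $(1-\eps)$-th power of \eqref{eq:radius} is at most $(\log k)^{-\beta}$ for $k\ge k_0$. Then
\begin{equation}\label{eq:outside}
\int_{|h|_Q>\delta_k(\mu)}e^{-r_k|h|_Q^2/2}\,dh\le(\log k)^{-\beta}\int_{\T^d}e^{-\eps r_k|h|_Q^2/2}\,dh\le\frac C{k(\log k)^\beta}.
\end{equation}
Let $F_N$ be the part of $F_Q$ with $k_0\le k\le N$, and put
\[
P_N(s)=\prod_k\frac{1_{\{|t_k-s|_Q>\delta_k(\mu)\}}}{1-\mu/k},\qquad W_N=\int_BP_N(s)\,ds .
\]
Then $\E W_N=|B|$. In $\E[P_N(s)P_N(s')]$ the $k$-th factor is always at most $(1-\mu/k)^{-1}$. It is at most one if the balls of radius $\delta_k(\mu)$ around $s$ and $s'$ are disjoint, which holds for $k>C|s-s'|_Q^{-d}$. Therefore
\[
\E[P_N(s)P_N(s')]\le C|s-s'|_Q^{-\mu d}.
\]
Since $\mu<1$, it follows that $\sup_N\E W_N^2<\infty$. By the Paley--Zygmund inequality there is $p>0$ with $\mathbb P(W_N\ge|B|/2)\ge2p$ for all $N$.

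Independence and \eqref{eq:outside} give $\E\int_BP_NF_N\le C$. So with probability at least $p$ we have both $W_N\ge|B|/2$ and $\int_BP_NF_N\le C/p$, and then $\min_BF_N\le C':=2C/(p|B|)$. The events $\{\min_BF_N\le C'\}$ decrease in $N$, so with probability at least $p$ they all occur. In that case the nested compact sets $\{s\in B:F_N(s)\le C'\}$ have a common point, at which $F_Q$ is finite. The existence of such a point is the tail event $\{\sup_N\min_BF_N<\infty\}$, so it has probability one.
\end{proof}

The threshold depends on how sharp a peak of $\eta_w$ can be. Let
\[
\Delta=\sup\big\{\det(-\nabla^2\eta_w(s)):\eta_w(s)=\norm[\infty]{\eta_w}=1\big\},\qquad\gamma=2\Big(\frac{\omega_d^2}\Delta\Big)^{1/d}.
\]
By Proposition \ref{prop:laplace}, $\Delta>0$. We read $\gamma=0$ if $\Delta=\infty$.

\begin{theorem}\label{thm:lil}
Let $\rho=1$, and let $\varphi$ satisfy \eqref{eq:normalized}.
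\begin{enumerate}[\it (i)]
\item If $\limsup\Lambda_k<\gamma$ or $\Lambda_k\to0$, then almost surely $T$ has a minimizer for all $y\in Y$ and all $\alpha>0$, and the minimizer is locally Lipschitz in $y$.
\item If $\liminf\Lambda_k>\gamma$, then almost surely there is, for every $\alpha>0$, a datum $y$ for which $T$ has no minimizer.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:open} and Proposition \ref{prop:K}, we have to decide whether $S$ meets $\partial K$.

(i) Almost surely, $F_Q\equiv\infty$ for all rational $Q$ with $\gamma(Q)>\limsup\Lambda_k$. Let $w\in\partial K$. After a change of sign, $\eta_w(s)=1$ for some $s$. The matrix $H=-\nabla^2\eta_w(s)$ is positive semidefinite with $\det H\le\Delta$. So there is such a rational $Q$ for which $Q-H$ is positive definite. By Taylor's formula, $\eta_w(t)\ge\exp(-|t-s|_Q^2/2)$ in a neighborhood of $s$. Since $\rho=1$, the nodes outside this neighborhood contribute a finite amount to $F_Q(s)$. Hence $\sum|\eta_w(t_k)|^{r_k}=\infty$.

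(ii) Choose $w$ and $s_0$ with $\eta_w(s_0)=\norm[\infty]{\eta_w}=1$ such that $H=-\nabla^2\eta_w(s_0)$ is positive definite and $\gamma(H)<\liminf\Lambda_k$. These properties persist if we replace $w$ by $(1-\eps)w+\eps\varphi(s_0)$ with small $\eps>0$. By \eqref{eq:normalized}, we may thus assume that $|\eta_w(t)|<1$ for $t\ne s_0$. Choose $Q$ such that $Q$ and $H-Q$ are positive definite and $\gamma(Q)<\liminf\Lambda_k$.

For $s$ near $s_0$, project $w$ onto the orthogonal complement of the range of $\varphi'(s)$, and rescale the result to an element $w_s$ with $\eta_{w_s}(s)=1$. Then $\nabla\eta_{w_s}(s)=0$. As $\varphi'$ is continuous and injective, $w_s\to w$ for $s\to s_0$, and so $\eta_{w_s}\to\eta_w$ in $C^2$. By Taylor's formula near $s_0$ and compactness elsewhere, there are $0<\kappa<1$ and a closed ball $B$ around $s_0$ with
\[
|\eta_{w_s}(t)|\le\max\big\{\exp(-|t-s|_Q^2/2),\kappa\big\}\qquad(s\in B,\ t\in\T^d).
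\]
Thus $w_s\in\partial K$ and $\sum|\eta_{w_s}(t_k)|^{r_k}\le F_Q(s)+\sum\kappa^{r_k}$. By Proposition \ref{prop:cover} (ii), almost surely this is finite for some $s\in B$.
\end{proof}

\begin{example}
For the low-pass filter, Bernstein's inequality bounds the diagonal entries of $-\nabla^2\eta_w(s)$ by $(2\pi f_c)^2$ when $\norm[\infty]{\eta_w}=1$. Hadamard's inequality gives $\Delta\le(2\pi f_c)^{2d}$, and the polynomial $\prod_i\cos(2\pi f_cs_i)$ shows equality. Hence
\[
\gamma=\frac{\omega_d^{2/d}}{2\pi^2f_c^2}.
\]
Take $d=1$ and $q_k=1+1/(\lambda k^2\log\log k)$ for large $k$. Then \eqref{eq:series} holds for every $\lambda>0$, so by Fubini's theorem almost every grid works for Lebesgue almost all data. It works for all data if $\lambda<2/(\pi f_c)^2$, and it does not if $\lambda>2/(\pi f_c)^2$. For the exponents in Example \ref{ex:exponents} there is no such gap: whenever \eqref{eq:series} holds, Theorem \ref{thm:slow} or Theorem \ref{thm:lil} (i) applies.
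\end{example}

\begin{remark}
The role of the dimension is not caused by randomness. Take the low-pass filter and $q_k=1+1/k$. For any dense sequence of nodes we have $\operatorname{int}K\subset S\subset K$. By Proposition \ref{prop:laplace} and translation invariance,
\[
\int_{\T^d}\sum_k|\ip{\varphi(t_k)}{\varphi(s)}|^k\,ds\le C\sum_kk^{-d/2}.
\]
So for $d\ge3$ we have $\varphi(s)\in S\cap\partial K$ for almost every $s$, and no dense grid works for all data. For $d\le2$, enumerate the dyadic points level by level. Given $w\in\partial K$, each level $j$ has a new node $t_k$, $k\le2^{jd}$, within distance $O(2^{-j})$ of a maximum point of $|\eta_w|$. For large $j$ this node contributes at least $(1-C_w4^{-j})^{2^{jd}}\ge c_w>0$ to $\sum|\eta_w(t_k)|^k$. So the dyadic grid works for all data.
\end{remark}

\section{Conclusions and remarks}

A flexible penalty that generates $\ell^1$ can have stable minimizers for all data in situations where the $\ell^1$-norm fails on a single spike. Equality of the spaces depends only on whether $\rho$ is positive. Existence on a random grid depends on Nakano's series $\sum s^{1/(q_k-1)}$ at the critical value $s=\rho$, weighted by $(q_k-1)^{d/2}$. Among the exponents $q_k=1+k^{-\beta}$, the choice $\beta=2/d$ is the closest to $\ell^1$ that still works.

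We have not treated the critical case $\Lambda_k\to\gamma>0$ of Theorem \ref{thm:lil}, nor exponents for which $\Lambda_k$ oscillates around $\gamma$. Theorem \ref{thm:compact} also leaves open which operators, in general, admit suitable exponents. Finally, it would be useful to know how fast the minimizers on the first $N$ nodes approach the minimizer on the infinite grid.

\end{document}
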